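# Scheduling a Single Storage Device with Minimal Charging Cycles in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a single storage device that keeps an energy flow between given bounds while switching as rarely as possible between charging and discharging. Van der Klauw, Hurink and Smit solved this problem in cubic time and left time-dependent losses untreated. We give a deterministic algorithm that uses $O(T)$ arithmetic operations and comparisons for $T$ time intervals, which is optimal. The algorithm also handles proportional self-discharge, time-dependent conversion losses and a prescribed range for the final state of charge. If there is no self-discharge and the efficiencies are constant, the throughput can be minimized simultaneously. As a by-product, the number of late jobs on one machine can be minimized in linear time when release and due dates are similarly ordered and given in sorted order.

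**Keywords:** electrical energy storage; peak shaving; charging cycles; self-discharge; late jobs; linear time algorithm

## 1. Introduction

Storage devices can relieve a distribution grid by absorbing production peaks and covering demand peaks. Each use wears the device, and one measure of this wear is the number of switches between charging and discharging. It is therefore natural to ask how quickly a schedule with the fewest switches can be computed.

Nykamp *et al.* [1] formulated this problem as a mixed-integer linear program. Van der Klauw *et al.* [2] proved that it is NP-hard for two or more devices. Their main result, Theorem 9 of [2], solves the single-device case in time $O(N^3)$, where $N$ counts blocks of similar time intervals and can be as large as $T$. They note that constant conversion losses can be included, but that time-dependent losses lead to a more complex problem. We are not aware of a later improvement.

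We reduce the storage problem to minimizing the number of late jobs with similarly ordered release and due dates. Moore [3] treated equal release dates, and Kise *et al.* [4] gave a quadratic algorithm for similarly ordered dates. Lawler [5] improved this to $O(n\log n)$, so our reduction and his algorithm already give $O(T\log T)$. Most of this paper is devoted to removing the logarithm.

To our knowledge, no linear bound was known for this late jobs problem, even with sorted input and equal release dates; see [6] for a recent account of that case. Berendsohn *et al.* [7] recently obtained linear time for weighted jobs of unit length with equal release dates. Kolmogorov *et al.* [8] gave an $O(n\log\log n)$ algorithm for total variation problems on a chain with convex piecewise linear terms. These include the dual of our fractional relaxation, but not the integral problem. Clipped recursions, their representation by double-ended priority queues, and the idea of first treating a sparse set of positions all appear in [8]. We also use the greedy method of Edmonds [9], and our recursion follows the pattern of linear time selection [10].

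The contributions of this work are the following:

- We reduce the single-device problem, with self-discharge and conversion losses, to four instances of a job selection problem.
- We solve the selection problem, and hence the storage problem, in deterministic linear time.
- We show that minimal throughput can be obtained as well if there is no self-discharge and the efficiencies are constant, and that this can fail under self-discharge.

Section 2 describes the model and Section 3 gives the reduction. The algorithm is developed in Section 4, which leads to the main result, Theorem 10. Section 5 treats throughput, and Section 6 concludes.

## 2. Model Description

For $t=1,\dots,T$, let $s_t$ be the energy flowing into the device. As in [2], the flow bounds of the grid and the power limit of the device combine into

$$A_t\le s_t\le B_t, \tag{1}$$

with given numbers $A_t\le B_t$. Starting from a given $SoC_0\in[0,C]$, the state of charge satisfies

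$$SoC_t=\gamma_t\,SoC_{t-1}+\varphi_t(s_t),\qquad 0\le SoC_t\le C,\qquad C^-\le SoC_T\le C^+. \tag{2}$$

Here $\varphi_t(s)=\eta_t^+s$ for $s\ge0$ and $\varphi_t(s)=s/\eta_t^-$ for $s<0$. The retention factors $\gamma_t$ and the efficiencies $\eta_t^\pm$ lie in $(0,1]$.

An initial mode $\omega_0\in\{+,-\}$ is given. The number of *switches* is the number of sign changes in $(\omega_0,s_1,\dots,s_T)$, ignoring zeros. Problem *minCC* is to minimize this number subject to (1) and (2). The model of [2] is the case $\gamma_t=\eta_t^\pm=1$ and $[C^-,C^+]=[0,C]$.

Running times count arithmetic operations and comparisons at unit cost. No rounding or bit manipulation of the data is used. For a vector $a$ we write $a(u,t]=a_{u+1}+\dots+a_t$, and we put $x^+=\max\{x,0\}$.

## 3. Reduction to a Selection Problem

**Definition 1.** An instance of *Select* has positions $1,\dots,n$ and *walls* $r_0,\dots,r_n$ and $d_0,\dots,d_n$, with $r_u\le d_t$ for all $u\le t$. Each job $i$ has a position and a size $p_i>0$. A *load* $\nu\in\mathbb R^n_{\ge0}$ is feasible if

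$$\nu(u,t]\le d_t-r_u\qquad\text{for all }0\le u<t\le n. \tag{3}$$

An interval $(u,t]$ is *tight* if equality holds. The load of a set of jobs is its total size at each position. The task is to find a largest set of jobs with a feasible load. The instance is *simple* if each position has at most one job.

**Lemma 2.** *In time $O(T)$, an instance of minCC can be found infeasible or reduced to four simple instances of Select with at most $T+1$ positions each.*

**Proof.** Put $\Gamma_t=\gamma_1\cdots\gamma_t$ and $x_t=SoC_t/\Gamma_t$. The increment $z_t=x_t-x_{t-1}=\varphi_t(s_t)/\Gamma_t$ has the sign of $s_t$, and (1) becomes $a_t\le z_t\le b_t$ with known bounds. Define $L_0=U_0=x_0$ and

$$L_t=\max\{0,L_{t-1}+a_t\},\qquad U_t=\min\{C/\Gamma_t,\,U_{t-1}+b_t\}.$$

Add an interval $T+1$ with $a_{T+1}=b_{T+1}=0$ and

$$[L_{T+1},U_{T+1}]=[L_T,U_T]\cap[C^-/\Gamma_T,C^+/\Gamma_T].$$

Up to the first empty one, the intervals $[L_t,U_t]$ are the sets of reachable states. The instance is therefore feasible exactly if none is empty, which we now assume.

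Call $t\le T$ *forced* with sign $+$ if $a_t>0$, forced with sign $-$ if $b_t<0$, and *free* otherwise. Regard $0$ as forced with sign $\omega_0$, and $T+1$ as forced with a sign $\omega$. The number of switches is the minimum over $\omega$ of the number of sign changes in $(\omega_0,z_1,\dots,z_T,\omega)$. We may thus treat the two values of $\omega$ separately.

For free $t$ we have

$$U_{t-1}\le U_t\le U_{t-1}+b_t,\qquad L_{t-1}+a_t\le L_t\le L_{t-1}.$$

Let $(u,v]$ be a maximal block of free intervals. Suppose that $x_u$ and $x_v$ respect their bounds and that $0\le x_v-x_u\le b(u,v]$. By the inequalities above, $x_t=\max\{x_u,\,x_v-b(t,v]\}$ is a feasible nondecreasing path through the block. The case $a(u,v]\le x_v-x_u\le0$ is symmetric. Replacing a path by a monotone one with the same endpoints adds no sign changes. Hence we contract each such block to one step with increment bounds $a(u,v]$ and $b(u,v]$, and renumber the steps.

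A free step is a *charging option* if both neighbors have sign $-$, and a *discharging option* if both have sign $+$. The forced signs contribute a fixed number of sign changes. A charging option adds two if $z_t>0$, and a discharging option adds two if $z_t<0$. Other free steps add nothing. We must therefore *block* as many options as possible, where blocking replaces $b_t$ by $0$ for a charging option and $a_t$ by $0$ for a discharging option.

Let $a'\le b'$ be the bounds after blocking. A schedule exists if and only if

$$b'(u,t]\ge L_t-U_u\quad\text{and}\quad a'(u,t]\le U_t-L_u\qquad\text{for all }u<t. \tag{4}$$

Necessity is clear. For sufficiency, induction shows that the states reachable at $t$ form the interval from $\max_{u\le t}(L_u+a'(u,t])$ to $\min_{u\le t}(U_u+b'(u,t])$. This interval is nonempty by (4), $a'\le b'$ and $L\le U$.

The first family in (4) depends only on the charging options. It is (3) with

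$$r_t=b(0,t]-U_t,\qquad d_t=b(0,t]-L_t,$$

where selecting a job of size $b_t$ means blocking option $t$. The second family depends only on the discharging options. It is (3) with $r_t=L_t-a(0,t]$, $d_t=U_t-a(0,t]$ and sizes $-a_t$. Options of size zero are always blocked. In both cases $r_u\le d_t$ for $u\le t$, because the unblocked instance is feasible.

This gives two independent instances for each $\omega$. Once they are solved, a backward pass computes the interval of states from which each remaining horizon is feasible. A forward pass then picks a schedule. □

## 4. Minimization of Charging Cycles in Linear Time

We use three normalizations of Select, each of which takes linear time.

First, replace $r_t$ by $\max_{u\le t}r_u$ and $d_t$ by $\min_{u\ge t}d_u$. Since loads are nonnegative, feasibility is unchanged. *From now on, the walls are nondecreasing.*

Second, a position $t$ with several jobs can be split into one position per job, with inner walls $r_{t-1}$ and $d_t$. Thus an instance with $m$ positions and $q$ jobs is equivalent to a simple one with at most $m+q$ positions.

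Third, we assume that the sizes are distinct. Replacing $p_i$ by $p_i-i\varepsilon$ for a sufficiently small $\varepsilon>0$ preserves the feasible sets. The algorithm below only adds, subtracts, compares and scales by constants, so $\varepsilon$ can be kept symbolic at constant overhead.

### 4.1. Key Observations

We first allow job $i$ to receive any amount $y_i\in[0,p_i]$, and call it *full* if $y_i=p_i$. A *greedy run* processes the jobs in some order and gives each the largest amount that keeps the load feasible.

Let $[x]_t$ be the point of $[r_t,d_t]$ nearest to $x$. For any load $\mu$, feasible or not, define

$$F_0=r_0,\quad F_t=[F_{t-1}+\mu_t]_t,\qquad G_n=d_n,\quad G_{t-1}=[G_t-\mu_t]_{t-1}. \tag{5}$$

Each $F_t$ is nondecreasing in $\mu$, and each $G_t$ is nonincreasing in $\mu$.

**Lemma 3.** *At any moment of a greedy run, let $\mu$ be the load formed by the full sizes of the jobs processed so far. The total amount given to these jobs is the largest possible. Moreover, the largest amount that can still be added at position $t$ is*

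$$(G_t-F_{t-1}-\mu_t)^+,$$

*which is nonincreasing in $\mu$.*

**Proof.** Let $\rho(\mu)$ be the largest total of a feasible load $\nu\le\mu$. Call such a $\nu$ *maximal* if each $t$ with $\nu_t<\mu_t$ lies in a tight interval. The greedy load is maximal.

If two tight intervals intersect, then (3) for their intersection shows that their union is tight. So the inclusion-maximal tight intervals are disjoint. A maximal $\nu$ has the largest possible total on each of them and equals $\mu$ elsewhere. Hence its total is $\rho(\mu)$, which proves the first claim.

Put $o_t=(F_{t-1}+\mu_t-d_t)^+$ and $\nu_t=\mu_t-o_t$. Since $F_{t-1}\le d_t$, we have $\nu_t\ge0$. Also $F_t=\max\{r_t,F_{t-1}+\nu_t\}$, and so

$$\max_{u<t}\,(r_u+\nu(u,t])=F_{t-1}+\nu_t\le d_t,$$

with equality if $o_t>0$. Thus $\nu$ is feasible and maximal, and $\rho(\mu)=\sum_t\mu_t-\sum_to_t$.

As a function of $v=F_{t-1}+\mu_t$, the sum $o_t+\dots+o_n$ equals $(v-G_t)^+$ plus a constant. This follows by backward induction from the identity

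$$(v-d_t)^++([v]_t-w)^+=(v-[w]_t)^++(r_t-w)^+,$$

applied with $w=G_{t+1}-\mu_{t+1}$. Raising $\mu_t$ by $\delta$ therefore raises $\rho$ by $\min\{\delta,(G_t-v)^+\}$. By the first claim, this is what the greedy run would give to a new job of size $\delta$ at $t$. □

For a job set $J$, let $y^J$ be the result of the greedy run in order of increasing size. We call it the *greedy solution* and put $\operatorname{val}(J)=\sum_i y^J_i/p_i$. It has the following properties.

- **(G1)** It maximizes $\sum_i y_i/p_i$ over all feasible allocations, so $\operatorname{val}$ is monotone in $J$. Indeed, it maximizes every prefix total by Lemma 3, and the weights $1/p_i$ are positive and decreasing.
- **(G2)** If $i\in J'\subseteq J$, then $y_i^J\le y_i^{J'}$. This is the monotonicity in Lemma 3.
- **(G3)** A job that is not full lies in a tight interval in which all later jobs receive zero. In particular, all later jobs at its own position receive zero.
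- **(G4)** The solution does not change if some jobs with amount zero are deleted and some full jobs are moved to the front of the order. Inductively, each other job can still receive its old amount, since $y^J$ is feasible. It cannot receive more, since the load before it has not decreased.

Next we describe two *sweeps* for a simple instance. They are versions of the priority queue methods in [5,8]. A sweep maintains a list of entries, each with a *key* and a *length*. The list is sorted by increasing key, with older entries first in case of ties. The entries are laid out as consecutive segments of the real line, starting at a point $\alpha$. Initially the list is empty and $\alpha=r_0$. Step $t$ has three parts.

1. Insert the job at $t$, if any, with key and length equal to its size. Later entries move to the right.
2. *Left cut:* remove everything to the left of $r_t$ and set $\alpha:=\max\{\alpha,r_t\}$.
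3. *Right cut:* remove everything to the right of $d_t$.

A cut *hits* an entry if it removes a part of positive length. In the *fractional sweep*, keys never change, and each job receives its size minus what it loses to right cuts.

The *integral sweep* differs in two ways. An entry shortened by a left cut takes its new length as its key, and an entry hit by a right cut is removed entirely. The output is the set of jobs never hit by a right cut.

For $\lambda\ge0$, let $\mu(\lambda)$ be the load of all jobs of size at most $\lambda$. Let $F_t(\lambda)$ and $G_t(\lambda)$ be the corresponding values in (5). Let $Z_t(\lambda)$ be the right end, after step $t$, of the last entry with key at most $\lambda$, or $\alpha$ if there is none.

**Lemma 4.** *For both sweeps, $|Z_t(\lambda)-F_t(\lambda)|\le\lambda$. If $v=Z_{t-1}(\lambda)+\mu_t(\lambda)$ lies in $[r_t,d_t]$, then $Z_t(\lambda)=v$. The fractional sweep returns the greedy solution, and the integral sweep solves Select.*

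**Proof.** After the insertion, the entries with key at most $\lambda$ end at $v$. If $v\in[r_t,d_t]$, neither cut moves this point.

In the fractional sweep, $Z_t(\lambda)=[v]_t$ in all cases, so $Z_t=F_t$. The jobs of size at most $\lambda$ lose exactly $o_t$ to the right cut of step $t$. They therefore receive $\rho(\mu(\lambda))$ in total. Since this holds for every $\lambda$, the output is the greedy solution.

For the integral sweep, we prove the error bound by induction on $t$. If $v\in[r_t,d_t]$, projection onto this interval does not increase the error. If $v<r_t$, only a shortened entry can have key at most $\lambda$ after the step. Then both $Z_t(\lambda)$ and $F_t(\lambda)$ lie in $[r_t,r_t+\lambda]$. If $v>d_t$, an entry straddling $d_t$ has length at most $\lambda$, and both values lie in $[d_t-\lambda,d_t]$.

It remains to prove optimality. For a set with load $\nu$, put $\chi_0=r_0$ and $\chi_t=\max\{r_t,\chi_{t-1}+\nu_t\}$. The set is feasible exactly if $\chi_t\le d_t$ for all $t$. Let $V_t(\ell)$ be the least $\chi_t$ over sets of at least $\ell$ jobs from positions $1,\dots,t$ that satisfy these conditions up to $t$. If position $t$ has a job of size $p$, then

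$$V_t(\ell)=\max\bigl\{r_t,\ \min\{V_{t-1}(\ell),\,V_{t-1}(\ell-1)+p\}\bigr\},$$

where values above $d_t$ are replaced by $\infty$. Without a job, the second term of the minimum is absent.

Let $q$ be the number of entries removed completely by left cuts so far. We claim that $V_t(\ell)=\alpha$ for $\ell\le q$, that $V_t(q+i)$ is the right end of the $i$-th entry, and that all further values are infinite. We also claim that, for $i\ge0$, a finite value $V_t(q+i)$ is attained by those $q$ jobs together with the first $i$ entries.

Keys equal lengths in this sweep, so the lengths are sorted. The minimum in the recursion therefore uses its first term before the insertion point and its second term from there on. The left cut performs the maximum with $r_t$, and the right cut discards the values above $d_t$. This proves both claims by induction, and the case $t=n$ gives optimality. □

### 4.2. Thresholds

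The logarithmic cost of a sweep comes from keeping its list sorted. We avoid it by predicting the fate of most entries from a coarser instance. Fix the constants

$$k=64,\qquad g=k^4,\qquad c=2g+1.$$

For a simple instance with $n$ positions, put $m=\lceil n/g\rceil$ and $t_j=\min\{jg,n\}$.

**Definition 5.** The *coarse instance* has $m$ positions, called *bags*, and walls $r'_j=r_{t_j}$ and $d'_j=d_{t_j}$. Bag $j$ contains the jobs of $(t_{j-1},t_j]$. Let $F'_j(\lambda)$ and $G'_j(\lambda)$ be its values in (5). A *threshold* for bag $j$ is a number $h_j\ge0$ with

$$G'_j(\lambda)-F'_j(\lambda)>c\lambda\quad(0\le\lambda<h_j),\qquad G'_j(h_j)-F'_j(h_j)\le3c\,h_j. \tag{6}$$

The error caused by coarsening does not accumulate over the bags.

**Lemma 6.** *For all $j$ and $\lambda$, we have $|F_{t_j}(\lambda)-F'_j(\lambda)|\le g\lambda$ and $|G_{t_j}(\lambda)-G'_j(\lambda)|\le g\lambda$.*

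**Proof.** We omit the argument $\lambda$. Put $x=F_{t_{j-1}}$, $x'=F'_{j-1}$ and $w=\mu(t_{j-1},t_j]\le g\lambda$. Assume inductively that $|x-x'|\le g\lambda$. Note that

$$\min\{d'_j,x'+w\}\le F'_j\le\max\{r'_j,x'+w\}.$$

If no projection in the bag raises its argument, then $F_{t_j}\le\min\{d'_j,x+w\}\le F'_j+g\lambda$. Otherwise, the last such projection gives $F_{t_j}\le r'_j+w\le F'_j+g\lambda$.

If no projection in the bag lowers its argument, then $F_{t_j}\ge\max\{r'_j,x+w\}\ge F'_j-g\lambda$. Otherwise, $F_u=d_u\ge x'$ for some $u$ in the bag. Since $F_t$ is nondecreasing in $t$, we get $F_{t_j}\ge\max\{r'_j,x'\}\ge F'_j-w$.

The bound for $G$ follows by reversing the positions and replacing $(r,d)$ by $(-d,-r)$. □

Call an entry *intact* if its length is the size of its job. We store a sorted list in two parts: a sorted *buffer* of intact entries, and a sorted double-ended queue of the others. Suppose that the buffer has bounded size, and that an entry joins the queue only when it is first or last in the list. Then each insertion, and each operation at an end of the list, takes constant time.

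**Lemma 7.** *Given thresholds for all bags, the output of either sweep can be computed in time $O(n)$.*

**Proof.** Call an entry *safe* if no future right cut hits it. Call it *doomed* if no future left cut hits it and right cuts eventually remove it. The order of the entries never changes. Hence, at any time, all entries before a safe entry are safe, and all entries after a doomed entry are doomed.

*Claim A: if $Z_t(\lambda)<G_t(\lambda)$, all entries with key at most $\lambda$ are safe.* This is trivial for $t=n$. For $t<n$, we have $G_t>Z_t\ge r_t$, so $G_t\le G_{t+1}-\mu_{t+1}$. Therefore

$$v=Z_t+\mu_{t+1}<G_{t+1}\le d_{t+1},$$

and the next right cut misses these entries. If $v<r_{t+1}$, the left cut removes them. Otherwise $Z_{t+1}=v<G_{t+1}$, and the argument repeats.

*Claim B: if $Z_t(\lambda)>G_t(\lambda)$, all entries with key above $\lambda$ are doomed.* Here $G_t<d_t$, so $t<n$ and $G_t\ge G_{t+1}-\mu_{t+1}$. Thus $v>G_{t+1}\ge r_{t+1}$, and the next left cut misses these entries. If $v>d_{t+1}$, the right cut removes them. Otherwise $Z_{t+1}=v>G_{t+1}$, and the argument repeats.

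Now let $t=t_j$. By Lemmas 4 and 6, $G_t(\lambda)-Z_t(\lambda)$ differs from $G'_j(\lambda)-F'_j(\lambda)$ by at most $c\lambda$. By (6) and Claim A, every entry with key below $h_j$ is safe. Furthermore, if $4c$ intact entries have keys in $(h_j,\lambda]$, then

$$Z_t(\lambda)>Z_t(h_j)+4c\,h_j\ge G_t(h_j)\ge G_t(\lambda).$$

By Claim B, every entry with key above $\lambda$ is then doomed.

We store only a contiguous *window* of the list, together with the coordinates of its two ends. Entries may be hidden to its left only if its first entry is marked safe; we call this entry the *left guard*. Likewise, entries may be hidden to its right only if its last entry, the *right guard*, is marked doomed. The output for a hidden entry is known at the moment it is hidden.

A new job that belongs before the left guard is hidden as safe, and the window moves right by its size. A new job that belongs after the right guard is hidden as doomed. Every other job enters the buffer.

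Cuts are applied to the window using its coordinates. A cut that affects only hidden entries does not move the window. A guard can be removed only by a cut from its own side, which also removes all hidden entries on that side. Thus the sweep is simulated exactly.

After step $t_j$ we shrink the window:

- If some window entry has key below $h_j$, the last such entry becomes the left guard.
- If more than $4c$ buffer entries have keys above $h_j$, the $(4c+1)$-th of them becomes the right guard.

The entries outside the guards are hidden one at a time. Afterwards the buffer has at most $4c+3$ entries, and it gains at most $g$ before the next shrinking.

An entry stops being intact only at an end of the window, and it enters and leaves the window at most once. The total time is therefore $O(n)$. □

**Lemma 8.** *Given the greedy solution of the coarse instance, thresholds for all bags can be computed in time $O(n)$.*

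**Proof.** Let $Y_j(\lambda)$ be the total amount given to the jobs of size at most $\lambda$ in bag $j$. Define

$$f_0=r'_0,\quad f_j(\lambda)=\max\{r'_j,\,f_{j-1}(\lambda)+Y_j(\lambda)\},$$
$$e_m=d'_m,\quad e_{j-1}(\lambda)=\min\{d'_{j-1},\,e_j(\lambda)-Y_j(\lambda)\}.$$

Insert an empty position after bag $j$, with a copy of the walls $r'_j,d'_j$. By (3), the amount that can be added there to the load $Y(\lambda)$ is $e_j(\lambda)-f_j(\lambda)$. Lemma 3 therefore gives

$$(G'_j(\lambda)-F'_j(\lambda))^+=\bigl(e_j(\infty)-f_j(\infty)\bigr)+W_j(\lambda)+\overline W_j(\lambda),$$

where $W_j(\lambda)=f_j(\infty)-f_j(\lambda)$ and $\overline W_j(\lambda)=e_j(\lambda)-e_j(\infty)$.

The three terms are nonnegative, nonincreasing and right-continuous in $\lambda$. Hence the least $\lambda\ge0$ at which each is at most $c\lambda$ satisfies (6). The first term is constant, and the other two are exchanged by reversing the instance. It thus suffices to compute $\min\{\lambda\ge0:W_j(\lambda)\le c\lambda\}$ for all $j$.

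With $w_j=f_j(\infty)-r'_j$, we have $W_0=0$ and

$$W_j(\lambda)=\min\{w_j,\ W_{j-1}(\lambda)+Y_j(\infty)-Y_j(\lambda)\}. \tag{7}$$

So $W_j(\lambda)$ is the total length of the entries with key above $\lambda$ in the following list. In step $j$, insert the jobs of bag $j$ with $y_i>0$ in increasing order, with key $p_i$ and length $y_i$. Then trim the list from the left until its total length is at most $w_j$.

We add a pruning rule at the end of each step. While the first entry has key $q$ and the other entries have total length above $cq$, discard the first entry. Let $\widetilde W_j$ be the function represented by the pruned list. For every $\lambda$, either $\widetilde W_j(\lambda)=W_j(\lambda)$ or both exceed $c\lambda$. Indeed, (7) preserves this property. A discard affects only $\lambda<q$, where the remaining length still exceeds $cq>c\lambda$.

After pruning, the required minimum is thus $\min\{q,w/c\}$, where $q$ is the first key and $w$ is the total length. It is $0$ if the list is empty. At most $c+1$ intact entries remain, so the buffer has bounded size.

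Finally, we check how entries join the queue. A trimmed entry is first in the list. Consider a job in bag $j$ with $0<y_i<p_i$. By (G3), it lies in a tight interval $(u,t]$ in which no larger job receives anything. Tightness and feasibility give $f_u(\infty)=r'_u$, so the list was empty after step $u$. The job is therefore last in the list when it is inserted. All operations take constant amortized time. □

### 4.3. Algorithm

It remains to solve the coarse instance. We write $\mathrm{Run}(X;J')$ for the greedy run that takes a feasible set $X$ first and then $J'$ in increasing order. To compute it, subtract the cumulative load of $X$ from both walls and find the greedy solution of $J'$. The jobs of $X$ are not part of this smaller instance.

**Lemma 9.** *Let $n>g$. The greedy solution of the coarse instance can be found with $O(n)$ operations and four computations of greedy solutions of simple instances, which together have at most $3n/4$ positions.*

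**Proof.** Let $J$ be the set of all jobs. Sort each bag, which takes time $O(n)$ because $g$ is constant.

*Call 1: a sample.* Replace the jobs $q_1<q_2<\cdots$ of each bag by sample jobs of sizes $2q_2,2q_4,\dots$, and compute the greedy solution. Let $Y_j$ be its load in bag $j$, and let $n_j$ be the number of full samples there. By (G3), these are the first $n_j$ samples, and at most one further sample of the bag receives anything.

Divide the original jobs of bag $j$ into the first $2n_j$ jobs $P_j$, the next two jobs $Q_j$ (or fewer if the bag runs out), and the rest $H_j$. Let $P,Q,H$ be the unions over all bags. We claim that

$$P\text{ is full in }y^{P\cup H}\qquad\text{and}\qquad\operatorname{val}(P\cup H)\le|P|+3m. \tag{8}$$

Let $\sigma_j$ be half the size of the largest sample in bag $j$ with a positive amount, or $0$ if there is none. All jobs of $P_j$ have size at most $\sigma_j$. We have $\sum_{i\le n_j}(q_{2i}-q_{2i-1})\le\sigma_j$, and a partly used sample contributes at most $2\sigma_j$. Thus $Y_j$ exceeds the total size of $P_j$ by an amount in $[0,3\sigma_j]$.

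For the analysis only, fill this difference with at most three auxiliary jobs of size at most $\sigma_j$, breaking ties in a fixed way. Let $D$ be the set of auxiliary jobs. Then $P\cup D$ has load $Y$ and is feasible.

Consider $i\in H_j$. Sample $n_j+1$ of this bag exists, is not full, and has size below $2p_i$. By (G3), bag $j$ lies in an interval that is tight for $Y$ and in which every $\sigma_{j'}<p_i$. All jobs of $P\cup D$ in this interval precede $i$.

By induction along the order, $y^{P\cup D\cup H}$ is therefore full on $P\cup D$ and zero on $H$. Its value is at most $|P|+3m$. Now (G1) and (G2) give (8).

*Call 2: deleting large jobs.* Let $H'$ consist of the first $k^2$ jobs of each $H_j$, or all of them if there are fewer. Compute $\mathrm{Run}(P;H')$. By (8), (G2) and (G4), the result is $y^{P\cup H'}$.

Call bag $j$ *open* if $|H_j|>k^2$ and all its jobs in $H'$ are full. By (8) and (G1), at most $3m/k^2$ bags are open. In any other bag with $|H_j|>k^2$, some job of $H'$ is not full. By (G2) and (G3), the jobs of $H_j\setminus H'$ then receive zero in $y^J$.

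Let $E$ be the union of $Q$, $H'$ and the sets $H_j$ of the open bags. Then $y^J$ is zero outside $P\cup E$ and agrees with $y^{P\cup E}$ on it. Moreover,

$$|E|\le 2m+k^2m+3gm/k^2\le5k^2m.$$

*Call 3: fixing small jobs.* Let $P'$ consist of the last $k^3$ jobs of each $P_j$, or all of them if there are fewer. Compute $\mathrm{Run}(P\setminus P';P'\cup E)$. Since $P$ is feasible, (G1) for the reduced instance shows that the jobs of $P'\cup E$ obtain value at least $|P'|$. So at most $|E|$ jobs of $P'$ receive zero.

Call bag $j$ *bad* if $|P_j|>k^3$ and all its jobs in $P'$ receive zero. At most $|E|/k^3\le5m/k$ bags are bad.

In any other bag with $|P_j|>k^3$, some $i\in P'$ receives a positive amount. The jobs preceding $i$ in this run include all smaller jobs of $P\cup E$. By Lemma 3, $y_i^{P\cup E}>0$ as well. By (G3), all jobs of $P_j\setminus P'$ are then full in $y^J$.

*Call 4: the remainder.* Let $X$ be the union of the sets $P_j\setminus P'$ over the bags that are not bad. By (G4), $\mathrm{Run}(X;(P\cup E)\setminus X)$ yields $y^J$.

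The numbers of jobs in the four calls are at most

$$n/2,\qquad k^2m,\qquad(k^3+5k^2)m,\qquad(6k^3+5k^2)m.$$

Making each instance simple requires at most $m$ further positions. Since $m\le2n/g$, the total number of positions is at most

$$n/2+(7k^3+11k^2+4)m\le n/2+8k^3m\le n/2+16n/k=3n/4.\qquad\square$$

The complete procedure is given as Algorithm 1.

**Algorithm 1.** Fractional or integral solution of a simple instance of Select.

```
1: If n ≤ g, perform the requested sweep directly and return its output.
2: Form the coarse instance.
3: Find its greedy solution by four recursive fractional calls (Lemma 9).
4: Compute the thresholds (Lemma 8).
5: Simulate the requested sweep (Lemma 7) and return its output.
```

**Theorem 10.** *For a single device with constraints (1) and (2), a deterministic algorithm finds a schedule with the minimal number of switches, or reports infeasibility, using $O(T)$ arithmetic operations and comparisons.*

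**Proof.** Algorithm 1 is correct by induction on $n$ and Lemmas 4 and 7–9. Its running time satisfies

$$\tau(n)\le O(n)+\sum_{i=1}^4\tau(n^{(i)}),\qquad \sum_{i=1}^4n^{(i)}\le3n/4.$$

Hence $\tau(n)=O(n)$. Apply the integral version to the four instances of Lemma 2, and take the better of the schedules for the two values of $\omega$. □

The bound is optimal, since the schedule has $T$ entries. An instance given in the block form of [2] is an instance with $T=N$, and is solved in time $O(N)$.

**Corollary 11.** *Suppose that $n$ jobs are given in an order in which both release dates and due dates are nondecreasing. Then the number of late jobs on one machine can be minimized in time $O(n)$.*

**Proof.** Discard the jobs that cannot be on time even alone. Split the instance wherever the next release date exceeds the current due date; the parts are independent. In a part with $n'$ jobs, let $r_{t-1}$ and $d_t$ be the release and due date of job $t$, and put $d_0=r_0$ and $r_{n'}=r_{n'-1}$.

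Condition (3) is necessary for a set of jobs to be on time, because the jobs in $(u,t]$ must run within $[r_u,d_t]$. It is also sufficient, as processing the set in the given order as early as possible shows. So each part is a simple instance of Select. □

## 5. Comparison with the Throughput Objective

In the lossless model, the schedule of [2] also minimizes the throughput $\sum_t|s_t|$. This property can be retained in linear time.

**Corollary 12.** *Suppose that all $\gamma_t=1$ and that the efficiencies $\eta^\pm$ do not depend on $t$. For a feasible instance, a schedule that minimizes both the number of switches and the throughput can be found in time $O(T)$.*

**Proof.** Let $\bar z_t$ be the state increments of the schedule from Theorem 10. Add the requirement that each $z_t$ lies between $0$ and $\bar z_t$. Every schedule satisfying it has the minimal number of switches.

In a backward pass, compute the intervals of states from which this restricted problem can be completed. In a forward pass, choose each $z_t$ with the least possible absolute value. The result $z$ minimizes $(|z_1|,\dots,|z_T|)$ lexicographically in the restricted problem. In particular, no other feasible schedule has every increment between $0$ and $z_t$.

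Let $\Phi(z)=\sum_tz_t^+$, and suppose that $\Phi(z^*)<\Phi(z)$ for some schedule $z^*$ of the original problem. Consider the network with nodes $1,\dots,T$ and a hub. The arc from the hub to $t$ carries $z_t$, and the arc from $t$ to $t+1$ carries $SoC_t$, where node $T+1$ means the hub.

The difference between $z^*$ and $z$ defines a circulation. Decompose it into simple cycles that agree with it in sign on every arc. A small step from $z$ along any of these cycles is feasible. Each cycle changes either one increment, or two increments by opposite amounts.

By convexity, the directional derivative of $\Phi$ at $z$ towards $z^*$ is negative. Since the signs agree, it is the sum of the derivatives along the cycles, so one of these is negative. That cycle lowers a positive increment, and any increment that it raises is negative. A small step along it contradicts the choice of $z$.

Thus $z$ minimizes $\sum_tz_t^+$. By symmetry, it also minimizes $\sum_t(-z_t)^+$. The throughput equals $\sum_tz_t^+/\eta^++\eta^-\sum_t(-z_t)^+$, and is therefore minimal. □

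Under self-discharge, the two objectives can conflict.

**Example 1.** Take $T=4$, $\gamma_t=1/2$, $\eta_t^\pm=1$, $C=10$, $SoC_0=0$, $\omega_0=+$ and $[C^-,C^+]=[0,C]$. Require $s_1,s_3\in[0,10]$ and $s_2=s_4=-1$. A schedule with one switch needs $s_3=0$, and hence $s_1=10$. Its throughput is $12$. The schedule with $s_1=s_3=2$ has throughput $6$, but three switches.

## 6. Conclusions and Discussion

We have shown that the charging cycles of a single device can be minimized in linear time. This improves both the cubic bound of [2] and the $O(T\log T)$ bound that follows from our reduction and [5]. The result includes proportional self-discharge and time-dependent efficiencies.

The constants in Section 4 were chosen to keep the proof short, and they are large. For horizons of practical length, Lemma 2 followed by the integral sweep with an ordinary double-ended priority queue is the natural implementation. Our bound counts arithmetic operations. It is not a bound on bit complexity, as the products $\Gamma_t$ may have long encodings.

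The reduction uses the fact that an idle device stays within $[0,C]$. Arbitrary time-dependent bounds on the state of charge do not have this property, and we leave them for future work.
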